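# From On-line to Batch Learning without Waste: The Exact Minimax Risk of Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein's algorithm $B$ is an exactly optimal on-line learner for linear functions $w'x$ with $\|w\|\le W$ and $\|x\|\le M$. Klasner and Simon showed that its exact optimality survives a conversion to noisy data. We ask whether it can also survive a conversion to batch learning. The standard conversion has expected quadratic loss $(WM)^2/(m+1)$ after $m$ random examples. We present a conversion which achieves

$$\frac{m^m}{(m+1)^{m+1}}\,(WM)^2\ \sim\ \frac{(WM)^2}{e\,m}$$

for every $m\ge19$, in every dimension, and without any knowledge of the distribution. No algorithm does better, even in dimension one. This determines the distribution-free minimax risk of noise-free linear regression exactly.

In the second part of the paper, we show that the improvement persists under small misfit in the data. We also show that it cannot be fully achieved with linear hypotheses. Although the target is exactly linear, they lose a constant factor already in the plane.

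## 1 Introduction

Let $LIN(M,W,n)$ be the class of functions $x\mapsto w'x$ with $\|w\|\le W$ on the domain $\{x\in\Re^n:\|x\|\le M\}$. All norms are euclidean, and a prime denotes transposition. Batch learning of this class takes three steps:

1. The environment fixes a target $w$ and a distribution $P$ on the domain. Both are hidden from the learner.
2. The learner receives examples $(x_i,y_i)_{1\le i\le m}$, where the $x_i$ are independent draws from $P$ and $y_i=w'x_i$. It outputs a real-valued hypothesis $h$.
3. A further example $(x,y)$ is drawn in the same way, and the learner is charged $(y-h(x))^2$.

The *risk* is the expected charge, taken over all $m+1$ examples and any coin tosses of the learner. We write $R(M,W,n,m)$ for the infimum, over all learners, of the worst-case risk. If $h$ must be linear (with a weight vector of any length), we write $R^{lin}(M,W,n,m)$. Throughout,

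$$p=\frac1{m+1},\qquad q=1-p,\qquad c_m=pq^m=\frac{m^m}{(m+1)^{m+1}}.$$

The corresponding on-line problem is completely solved. Bernstein's algorithm $B$ from [3] predicts with the shortest weight vector that is consistent with the past examples. Its total quadratic loss is at most $(WM)^2$, and this is optimal. Klasner and Simon [9] convert $B$ in two ways. Their first conversion makes $B$ noise-tolerant and preserves optimality exactly (gradient descent attains the same bound [4]). Their second conversion, based on Littlestone's method [11], yields pac-style batch learners that are optimal up to constant or logarithmic factors. This leaves open whether some batch conversion is exactly optimal as well.

The obvious candidate outputs one of the $m+1$ successive hypotheses of $B$ at random (see [7]). Its worst-case risk is $(WM)^2/(m+1)$. On the other side, the classical argument with a single rare instance (see, e.g., [5]) gives the lower bound $c_m(WM)^2$. The ratio of the two bounds tends to $e$.

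There are reasons to expect the upper bound to be the true one. For classification, the leave-one-out bound in terms of the VC-dimension has the optimal leading constant [10]. For linear functions, consider $m+1$ orthogonal instances of length $M$ and weights $\pm W/\sqrt{m+1}$. Every rule then has leave-one-out loss at least $(WM)^2/(m+1)$ for some choice of signs. Hence no argument that uses only the exchangeability of the examples can improve the upper bound in high dimension. Nevertheless, we prove that

$$R(M,W,n,m)=c_m(WM)^2\qquad\text{for all } n\ge1 \text{ and } m\ge19. \tag{1}$$

To our knowledge, no distribution-free bound with leading constant below 1 was known before. The order of the risk for norm-bounded predictors, also in the presence of noise, is studied in [14, 15, 16]. Mourtada [12] finds an exact minimax risk in a different model, with unrestricted weights and well-specified noise. Ayme and Loureiro [1] give upper and lower bounds for rules that are linear in the labels, with targets from an ellipsoid. An advantage of non-linear hypotheses on noisy data is known from [14, 16]. Our separation uses no noise.

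Several of our tools have precedents. Predictions that depend on the leverage of the test instance appear in [2, 6, 17]. Exchangeability is combined with rank-one updates in [12, 13]. Our potential function couples a distance between weight vectors with a risk, as is customary for accelerated gradient methods (see [8] for least squares).

Section 2 presents the new conversion and proves the upper bound in (1). Section 3 combines it with the virtual removal of misfit from [9]. Section 4 contains the lower bounds, including $R^{lin}\ge1.01\,c_m(WM)^2$ for $n\ge2$. The exactly optimal algorithm takes exponential time. The appendix gives a randomized polynomial-time version which is optimal up to a factor $1+O(1/m)$. All algorithms access the instances through inner products only, so they also apply to kernel classes.

## 2 A Batch Conversion with Minimum Risk

In this section, we convert $B$ into a batch algorithm $B^*$ and bound its risk. The construction rests on two observations:

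- A new training example and the test example are independent and identically distributed. If we correct a hypothesis with a positive semidefinite kernel, the expected gain is therefore a square. This is the only place where more than exchangeability is used.
- The correction also has a cost, which depends on the unknown distribution. After averaging over the choice of the example that came last, the cost is bounded by geometric quantities of the sample. It is large only when the analysis has a surplus which pays for it.

By scaling we may assume $M=1$. Let $m\ge2$ and $J=\{1,\dots,m\}$. We write $I+i$ and $I-i$ for insertion into and deletion from a set $I\subseteq J$.

Let $B_I(x)=w_I'x$ be the hypothesis of $B$ after the examples in $I$. Thus $w_I$ is the orthogonal projection of $w$ onto the span of $\{x_i:i\in I\}$. Let $\delta_I(x)$ be the squared distance of $x$ from this span. Put

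$$S_I=\sum_{i\in I}x_ix_i',\qquad A_I=(\mathrm{Id}+S_I)^{-1},\qquad \sigma_I(x)=x'A_Ix,\qquad \omega_I(x)=\frac2{1+\sigma_I(x)}.$$

We drop the argument when it is the test instance $x$. Clearly

$$0\le\delta_I\le\sigma_I\le1,\qquad 1\le\omega_I\le2,\qquad \omega_I^2\sigma_I=1-(\omega_I-1)^2. \tag{2}$$

By (2) and the Cauchy–Schwarz inequality, the symmetric kernel

$$\rho_I(x,z)=\omega_I(x)\,\omega_I(z)\,x'A_Iz$$

takes values in $[-1,1]$. We derive two further kernels from it:

$$\kappa_I=\frac{1-\sqrt{1-\rho_I^2}}2,\qquad k_I=\frac{\rho_I}{2(1-\kappa_I)}.$$

They satisfy $0\le\kappa_I\le\frac12$, $\ 4\kappa_I(1-\kappa_I)=\rho_I^2$ and $(1-\kappa_I)k_I^2=\kappa_I$. The cost mentioned above is measured by

$$K_I(x)=\sum_{i\in I}\kappa_{I-i}(x,x_i).$$

We have $K_\emptyset=0$, and Lemma 2.2 will show that $K_I\le1$. For $t=|I|<m$, the following functions are therefore nonnegative:

$$\mu_I=\frac{q\,(t-K_I)}{t+1},\qquad \nu_I=\frac{p\,(m-t-1)(1+K_I)}{t+1}.$$

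Finally, let $\zeta=3/4$ and

$$\alpha_t=(m-t)p^2q^{m-t-1},\qquad \beta_t=tpq^{m-t-1},\qquad \tau(a,b,\mu,\nu)=\frac{(a-b)\mu}{a(\mu+\nu)+b^2}.$$

**Algorithm $B^*$**

**data structures** For each $I\subseteq J$, Bernstein's hypothesis $B_I$ and a function $f_I$.

**Initialization** $f_\emptyset=0$.

**Main Loop** For $t=0,\dots,m-1$:

1. *Blend.* For each $I$ of size $t$, let $g_I=\tau_If_I+(1-\tau_I)B_I$, where $\tau_I=\tau(1,p\omega_I,\mu_I,\nu_I)$.
2. *Correct.* For each such $I$ and each $i\notin I$, let
$$g_{I,i}(x)=g_I(x)+k_I(x,x_i)\,\bigl(y_i-g_I(x_i)\bigr).$$
3. *Symmetrize.* For each $H$ of size $t+1$, let $f_H(x)$ be the weighted mean of the values $g_{H-i,i}(x)$, $i\in H$, with weights $1-\kappa_{H-i}(x,x_i)$.

**Output** $h(x)$ is the weighted mean of

- the value $f_J(x)$, with weight $1-K_J(x)/m$, and
- the values $B_I(x)$ for all $I$ of size $t<m$, with weights $\zeta\,\alpha_{t+1}(1-\delta_I(x))\big/\binom mt$.

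Note that $B^*$ does not need to know $W$.

**Theorem 2.1** *Let $m\ge19$. For all $n$, $P$ and $w$, the risk of $B^*$ is at most $c_m\|w\|^2M^2$. For all $m\ge2$, the risks of $B^*$ and of the hypothesis $f_J$ are at most $\frac m{m-1}c_m\|w\|^2M^2$.*

We use convexity repeatedly in the following form. If $\bar d$ is the weighted mean of numbers $d_j$ with weights $\pi_j\ge0$, then

$$\Bigl(\sum_j\pi_j\Bigr)\bar d^{\,2}\le\sum_j\pi_jd_j^2. \tag{3}$$

The proof of the theorem needs four lemmas. The first bounds the cost of the corrections.

**Lemma 2.2** *Let $\Phi_I(x)=\sum_{i\in I}(x_i'A_Ix)^2=x'A_IS_IA_Ix$. Then*

$$\sigma_IK_I\le\Phi_I\le\sigma_I(1-\sigma_I),\qquad K_I\le1-\sigma_I,\qquad \delta_IK_I\le\frac{1-\delta_I}4.$$

**Proof** Fix $i\in I$. Write $\phi=x_i'A_Ix$, $\ a=\omega_{I-i}(x)$ and $b=\omega_{I-i}(x_i)$. Let $\rho$ and $\kappa$ be the values of $\rho_{I-i}$ and $\kappa_{I-i}$ at $(x,x_i)$. The Sherman–Morrison formula reads $A_I=A_{I-i}-\frac b2A_{I-i}x_ix_i'A_{I-i}$. It gives

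$$\phi=\frac b2\,x'A_{I-i}x_i,\qquad \sigma_I=\sigma_{I-i}-\frac{2\phi^2}b.$$

In particular $\rho=2a\phi$, and so $\kappa(1-\kappa)=a^2\phi^2$.

By Cauchy–Schwarz and (2), we have $\rho^2\le1-(b-1)^2$. Hence $b\le1+\sqrt{1-\rho^2}=2(1-\kappa)$. Since $a^2\sigma_{I-i}\le1$, we obtain

$$a^2\sigma_I\le1-\frac{2\kappa(1-\kappa)}b\le1-\kappa.$$

Thus $\sigma_I\kappa=\phi^2a^2\sigma_I/(1-\kappa)\le\phi^2$. Summing over $i$ yields $\sigma_IK_I\le\Phi_I$.

Next, $\Phi_I=\sigma_I-\|A_Ix\|^2\le\sigma_I-\sigma_I^2$, because $\|x\|\le1$. This implies $K_I\le1-\sigma_I$. (If $\sigma_I=0$, then $x=0$ and $K_I=0$.)

Finally, the matrix $A_IS_IA_I$ has eigenvalues of the form $s/(1+s)^2\le1/4$, and it vanishes on the orthogonal complement of the span. Therefore $\delta_IK_I\le\sigma_IK_I\le\Phi_I\le(1-\delta_I)/4$. •

The second lemma describes the gain from a correction. It does not assume that the labels are linear.

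**Lemma 2.3** *Fix the examples in $I$, a function $g$, a vector $u$ and a real number $s$. Let $(x,y)$ and $(x_i,y_i)$ be independent and identically distributed. Assume that $\bar d=y-g(x)$ is square integrable, and put $\bar d_i=y_i-g(x_i)$. Then*

$$E\Bigl[\bigl(1-\kappa_I(x,x_i)\bigr)\bigl(\bar d-k_I(x,x_i)\bar d_i\bigr)^2\Bigr]\le E\bigl[\bar d^{\,2}-2s\,\omega_I\,\bar d\,u'x\bigr]+s^2\,u'A_I^{-1}u.$$

**Proof** The integrand on the left equals $(1-\kappa_I)\bar d^{\,2}+\kappa_I\bar d_i^{\,2}-\rho_I\bar d\,\bar d_i$. Since $\kappa_I$ is symmetric, the first two terms together have expectation $E\bar d^{\,2}$. By independence,

$$E[\rho_I\bar d\,\bar d_i]=v'A_Iv,\qquad\text{where } v=E[\omega_I\,\bar d\,x].$$

Expanding $\|A_I^{1/2}v-sA_I^{-1/2}u\|^2\ge0$ gives $v'A_Iv\ge2s\,u'v-s^2u'A_I^{-1}u$. •

The third lemma explains the blending coefficient.

**Lemma 2.4** *Let $a,b>0$ and $\mu,\nu\ge0$ satisfy $a-2b\le\mu+\nu$, and let $\tau=\tau(a,b,\mu,\nu)$. For all real $d$ and $\epsilon$, the number $\bar d=\tau d+(1-\tau)\epsilon$ satisfies*

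$$a\bar d^{\,2}-2b\,\bar d\,\epsilon\le\mu d^2+\nu\epsilon^2.$$

**Proof** Let $z$ be the weighted mean of $d$ and $\epsilon$ with weights $\mu$ and $\nu+b^2/a$. Then $\bar d=(1-b/a)z+(b/a)\epsilon$. Completing the square, we get

$$a\bar d^{\,2}-2b\,\bar d\,\epsilon=\Bigl(a-2b+\frac{b^2}a\Bigr)z^2-\frac{b^2}a\epsilon^2\le\Bigl(\mu+\nu+\frac{b^2}a\Bigr)z^2-\frac{b^2}a\epsilon^2.$$

Now apply (3) to $z$. •

The last lemma is needed for the output step.

**Lemma 2.5** *Fix all instances and put $\phi_i=x_i'A_Jx$. If $I$ is a uniformly random subset of $J$ of size $t$, then*

$$E_I\,\delta_I\le E_I\Bigl\|x-\sum_{i\in I}\phi_ix_i\Bigr\|^2\le1-\frac tm(1-\sigma_J).$$

**Proof** The first inequality holds by the definition of $\delta_I$. Let $\theta=t/m$ and $\theta_2=\frac{t(t-1)}{m(m-1)}$, so that $0\le\theta_2\le\theta$. The vector $z=\sum_{i\in J}\phi_ix_i=S_JA_Jx$ satisfies

$$\|z\|^2+\Phi_J=x'z=\|x\|^2-\sigma_J.$$

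The middle expression of the lemma equals

$$\|x\|^2-2\theta\,x'z+\theta_2\|z\|^2+(\theta-\theta_2)\sum_{i\in J}\phi_i^2\|x_i\|^2.$$

This is at most $\|x\|^2-\theta\,x'z=(1-\theta)\|x\|^2+\theta\sigma_J$, and $\|x\|\le1$. •

**Proof of Theorem 2.1** Using $q=mp$, one checks that $\alpha_0=c_m$, $\ \beta_0=\alpha_m=0$ and $\beta_m=1$, and that for $t=|I|<m$

$$\alpha_t=\alpha_{t+1}+p^2\beta_{t+1},\qquad \beta_{t+1}-\beta_t=\alpha_{t+1}+2p\beta_{t+1}, \tag{4}$$

$$\beta_{t+1}\mu_I=pq^{m-t-1}(t-K_I),\qquad \beta_{t+1}\nu_I=\alpha_{t+1}(1+K_I),\qquad \mu_I+\nu_I=1-p(2+K_I). \tag{5}$$

Let $u_I=w-w_I$. We denote the errors on the test example by

$$\epsilon_I=y-B_I(x)=u_I'x,\qquad d_I=y-f_I(x),\qquad \bar d_I=y-g_I(x).$$

They are bounded, since $0\le\tau_I\le1$ and $|k_I|\le1$. For $|I|=t$, define

$$D_t=E\bigl[(t-K_I)d_I^2\bigr],\qquad G_t=E\bigl[(1-\delta_I)\epsilon_I^2\bigr],\qquad V_t=\alpha_tE\|u_I\|^2+pq^{m-t-1}D_t.$$

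These expectations depend on $I$ only through $t$. We claim that

$$V_{t+1}\le V_t-\zeta\,\alpha_{t+1}G_t\qquad(0\le t<m). \tag{6}$$

Fix $I$ of size $t$ and $i\notin I$. The weights in the symmetrization step sum to $t+1-K_H$. By (3) and exchangeability,

$$\frac{D_{t+1}}{t+1}\le E\Bigl[\bigl(1-\kappa_I(x,x_i)\bigr)\bigl(y-g_{I,i}(x)\bigr)^2\Bigr]. \tag{7}$$

We apply Lemma 2.3 with $g=g_I$, $u=u_I$ and $s=p$. Here $A_I^{-1}u_I=u_I$, because $u_I$ is orthogonal to the instances in $I$. Thus the right side of (7) is at most

$$E\bigl[\bar d_I^{\,2}-2p\,\omega_I\bar d_I\epsilon_I\bigr]+p^2E\|u_I\|^2.$$

By Lemma 2.2, $2\omega_I-2=\omega_I(1-\sigma_I)\ge K_I$. In view of (5), this says that $1-2p\omega_I\le\mu_I+\nu_I$. Hence Lemma 2.4 applies with $a=1$ and $b=p\omega_I$. Multiplying by $\beta_{t+1}$ and using (5), we obtain

$$pq^{m-t-2}D_{t+1}\le pq^{m-t-1}D_t+\alpha_{t+1}E\bigl[(1+K_I)\epsilon_I^2\bigr]+p^2\beta_{t+1}E\|u_I\|^2. \tag{8}$$

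We turn to the progress of $B$. If $\delta_I(x_i)>0$, the theorem of Pythagoras gives

$$\|u_I\|^2-\|u_{I+i}\|^2=\frac{(u_I'x_i)^2}{\delta_I(x_i)}.$$

Otherwise $u_{I+i}=u_I$ and $u_I'x_i=0$. By Lemma 2.2, whenever $\delta_I>0$,

$$\frac1{\delta_I}=1+\frac{1-\delta_I}{\delta_I}\ge1+K_I+\frac34(1-\delta_I).$$

Since $x_i$ is distributed like $x$ and independent of the examples in $I$, it follows that

$$E\|u_{I+i}\|^2\le E\|u_I\|^2-E\bigl[(1+K_I)\epsilon_I^2\bigr]-\zeta G_t. \tag{9}$$

Adding $\alpha_{t+1}$ times (9) to (8) and using (4) proves (6).

We have $V_0=c_m\|w\|^2$ and $V_m=D_m/m$. Summing (6) therefore yields

$$E\Bigl[\Bigl(1-\frac{K_J}m\Bigr)d_J^2\Bigr]+\zeta\sum_{t=0}^{m-1}\alpha_{t+1}G_t\le c_m\|w\|^2. \tag{10}$$

Let $T$ be the sum of all weights in the output step. By (3), the left side of (10) is at least $E[T\,(y-h(x))^2]$. Since $T\ge1-K_J/m\ge1-1/m$, the assertions for $m\ge2$ follow.

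It remains to show that $T\ge1$ for $m\ge19$. Lemmas 2.2 and 2.5 give

$$T\ge1+\frac{1-\sigma_J}m\Bigl(\zeta\sum_{t=0}^{m-1}t\,\alpha_{t+1}-1\Bigr). \tag{11}$$

Now $\alpha_{t+1}=(m-1-t)q^{m-t}/m^2$, and $q^{m-t}\ge(t+1)p$ by Bernoulli's inequality. Pairing the terms $t$ and $m-1-t$, we get

$$\sum_{t=0}^{m-1}t\,\alpha_{t+1}\ge\frac1{2m^2}\sum_{t=0}^{m-1}t(m-1-t)=\frac{(m-1)(m-2)}{12m}\ge\frac{m-3}{12}. \tag{12}$$

For $m\ge19$, this is at least $4/3=1/\zeta$. •

## 3 Tolerating Misfit in Random Examples

Algorithm $B^*$ is built from exact interpolants, so one might suspect that its advantage needs exact labels. In this section, we show that it does not. We replace $B$ by the noise-tolerant algorithm $B^{nt}$ of [9].

The examples are now independent draws from an arbitrary distribution with $\|x\|\le M$ and $Ey^2<\infty$. We say that $w$ has *misfit at most $N$* if $\eta=y-w'x$ satisfies $E\eta^2\le N^2$. Nothing else is assumed about $\eta$. For $\|w\|\le W$, the standard conversion of $B^{nt}$ guarantees risk at most $(WM/\sqrt{m+1}+N)^2$.

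**Theorem 3.1** *Let $0<\lambda<1/2$ and*

$$m\ge3+\frac{12(1+\lambda)}{(1-\lambda)^2-1/4}.$$

*There is a batch algorithm, depending only on $M$, $m$ and $\lambda$, whose risk is at most*

$$(1+\lambda)\,c_m\|w\|^2M^2+(1+1/\lambda)\,N^2$$

*for every distribution and every $w$ with misfit at most $N$.*

**Proof** Again let $M=1$. As in [9], run $B$ on the extended instances $(x_i,\sqrt\lambda\,e^i)$, where $e^i$ is the $i$-th unit vector of $\Re^m$. The labels fit the extended target $(w,\eta_1/\sqrt\lambda,\dots,\eta_m/\sqrt\lambda)$ exactly.

Let $w_I$ now denote the first $n$ coordinates of the hypothesis after the examples in $I$ (this is the ridge estimate). As before, $B_I(x)=w_I'x$ and $u_I=w-w_I$. The error of $B_I$ becomes $\epsilon_I=u_I'x+\eta$. Put $\Lambda_I=u_I'(\mathrm{Id}+S_I/\lambda)u_I$, and redefine

$$\delta_I(x)=\min_\phi\Bigl\{\Bigl\|x-\sum_{i\in I}\phi_ix_i\Bigr\|^2+\lambda\sum_{i\in I}\phi_i^2\Bigr\}=x'(\mathrm{Id}+S_I/\lambda)^{-1}x.$$

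Since $\lambda\le1$, we still have $\delta_I\le\sigma_I$, and also $u_I'A_I^{-1}u_I\le\Lambda_I$.

In the extended space, the squared distance between target and hypothesis is $\Lambda_I+\sum_{j\notin I}\eta_j^2/\lambda$. A new instance $x_i$ has squared distance $\lambda+\delta_I(x_i)$ from the known subspace. The theorem of Pythagoras thus gives the following identity (compare [18]):

$$\Lambda_{I+i}=\Lambda_I+\frac{\eta_i^2}\lambda-\frac{(y_i-B_I(x_i))^2}{\lambda+\delta_I(x_i)}. \tag{13}$$

We run $B^*$ with the new $B_I$ and $\delta_I$, and with

$$\zeta=\frac{(1-\lambda)^2-1/4}{1-\lambda^2},\qquad \tau_I=\tau(a_I,b_I,\mu_I,\nu_I),$$

where $a_I=1+p\lambda\omega_I^2/2$ and $b_I=p\omega_I\sqrt{1+\lambda}$. All other quantities stay unchanged. Every prediction is linear in the labels with bounded coefficients, and hence square integrable. We now derive the counterparts of (8), (9) and (11).

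*The correction.* Apply Lemma 2.3 to (7) with $s=p\sqrt{1+\lambda}$. Substitute $u_I'x=\epsilon_I-\eta$ and use

$$2b_I\bar d_I\eta\le\tfrac12p\lambda\omega_I^2\,\bar d_I^{\,2}+2p(1+1/\lambda)\eta^2.$$

This gives

$$\frac{D_{t+1}}{t+1}\le E\bigl[a_I\bar d_I^{\,2}-2b_I\bar d_I\epsilon_I\bigr]+p^2(1+\lambda)E\Lambda_I+2p(1+1/\lambda)N^2.$$

We drop the index $I$ for a moment. By (5), the hypothesis of Lemma 2.4 reads

$$2\omega\sqrt{1+\lambda}-\lambda\omega^2/2-2-K\ge0.$$

Since $K\le1-\sigma=2-2/\omega$ and $\sqrt{1+\lambda}\ge1+2\lambda/5$, the left side is at least

$$\frac{2(\omega-1)^2}\omega+\lambda\omega\Bigl(\frac45-\frac\omega2\Bigr).$$

For $\omega\le8/5$, both terms are nonnegative. For $8/5\le\omega\le2$, the first is at least $9/20$ and the second at least $-1/5$. So Lemma 2.4 applies. We obtain (8) with $(1+\lambda)\Lambda_I$ in place of $\|u_I\|^2$, and with the additional term $2p\beta_{t+1}(1+1/\lambda)N^2$ on the right.

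*The progress of $B^{nt}$.* Every eigenvalue $s$ of $S_I$ satisfies $(1+s)^2\ge4(1-\lambda)(s+\lambda)$. Consequently

$$\delta K\le\Phi\le\frac{x'S_I(S_I+\lambda\,\mathrm{Id})^{-1}x}{4(1-\lambda)}\le\frac{1-\delta}{4(1-\lambda)}.$$

Together with $K\le1-\sigma\le1-\delta$, this yields

$$(\lambda+\delta)\bigl(K+\zeta(1-\delta)\bigr)\le(1-\delta)\Bigl(\lambda+\frac1{4(1-\lambda)}+\zeta(1+\lambda)\Bigr)=1-\delta.$$

Equivalently, $(1+\lambda)/(\lambda+\delta)\ge1+K+\zeta(1-\delta)$. By (13), inequality (9) holds with $(1+\lambda)\Lambda$ in place of $\|u\|^2$, and with the additional term $(1+1/\lambda)N^2$ on the right.

We add and sum as before. By (4), the additional terms total

$$(1+1/\lambda)N^2\sum_{t=0}^{m-1}(\alpha_{t+1}+2p\beta_{t+1})=(1+1/\lambda)N^2.$$

Hence $E[T\,(y-h(x))^2]\le(1+\lambda)c_m\|w\|^2+(1+1/\lambda)N^2$.

*The total weight.* Insert the coefficients $\phi_i$ of Lemma 2.5 into the new definition of $\delta_I$. The penalty term has mean $\lambda\frac tm\Phi_J\le\lambda\frac tm(1-\sigma_J)$. Thus

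$$E_I(1-\delta_I)\ge(1-\lambda)\frac tm(1-\sigma_J),$$

and (11) holds with $(1-\lambda)\zeta$ in place of $\zeta$. By (12) and the assumption on $m$, we get $T\ge1$. •

Choosing $\lambda=N/(\sqrt{c_m}\,WM)$, or using Theorem 2.1 if $N=0$, gives the following result.

**Corollary 3.2** *Let $m\ge86$ and $N\le\sqrt{c_m}\,WM/3$. There is a batch algorithm whose risk is at most*

$$\bigl(\sqrt{c_m}\,WM+N\bigr)^2$$

*whenever some $w$ with $\|w\|\le W$ has misfit at most $N$.*

## 4 Lower Bounds on the Risk

In this section, we show that $B^*$ is optimal and that its hypothesis has to be non-linear. The first bound is the standard rare-instance argument, which we include for completeness.

**Theorem 4.1** *For all $m,n\ge1$, we have $R(M,W,n,m)\ge c_m(WM)^2$. If misfit $N$ is allowed, every algorithm has worst-case risk at least $(\sqrt{c_m}\,WM+N/\sqrt e)^2$.*

**Proof** Let $P$ give probability $p$ to $Me^1$ and probability $q$ to the zero vector. Choose $w=\pm We^1$ with a random sign. The zero vector gets label 0, and $Me^1$ gets label $\pm(WM+N/\sqrt p)$ with the same sign as $w$. The misfit is $N$.

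With probability $pq^m$, the test instance is $Me^1$ and all training instances are zero. In this event the prediction is independent of the sign. The average risk is therefore at least $pq^m(WM+N/\sqrt p)^2$. Finally, $q^m\ge1/e$. •

**Corollary 4.2** *For all $n\ge1$ and $m\ge19$, algorithm $B^*$ is an optimal batch learner for $LIN(M,W,n)$, and*

$$R(M,W,n,m)=\frac{m^m}{(m+1)^{m+1}}\,(WM)^2.$$

*In particular, as $\varepsilon/(WM)^2\to0$, the number of examples which is necessary and sufficient for risk $\varepsilon$ is $(1+o(1))(WM)^2/(e\,\varepsilon)$.*

On-line, the linear hypotheses of $B$ are optimal. In the batch model, linear hypotheses miss even the leading constant.

**Theorem 4.3** *For all $m\ge1$ and $n\ge2$, we have $R^{lin}(M,W,n,m)\ge1.01\,c_m(WM)^2$.*

**Proof** Let $M=W=1$ and $r=1/10$. Take two unit vectors with inner product $r$ in a fixed plane. Let $z_1,z_2$ be their images under a uniformly random orthogonal map of this plane, reflections included. Let $P$ give probability $p$ to each of $z_1,z_2$, and the rest to the zero vector. The target is $w=(z_1-z_2)/\|z_1-z_2\|$. The labels of $z_1$ and $z_2$ are then $\gamma$ and $-\gamma$, where $\gamma^2=(1-r)/2$.

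A hypothesis $v'x$ has expected loss

$$p\bigl[(\gamma-v'z_1)^2+(\gamma+v'z_2)^2\bigr].$$

We condition on the sample and on the coin tosses of the learner, and apply Jensen's inequality.

With probability $P_0=(1-2p)^m$, neither vector occurs in the sample. Both then have conditional mean zero, and the conditional loss is at least $2p\gamma^2$.

With probability $P_1=q^m-P_0$, the sample contains $z_1$ but not $z_2$. By reflection symmetry, the conditional mean of $z_2$ is then $rz_1$. The conditional loss is at least

$$p\min_s\bigl[(\gamma-s)^2+(\gamma+rs)^2\bigr]=p\gamma^2\Bigl(1+\frac{2r}{1+r^2}\Bigr).$$

The same holds with $z_1$ and $z_2$ interchanged.

Since $P_1/q^m=1-(1-1/m)^m\ge1-1/e>0.63$, the average risk is at least

$$2p\gamma^2\Bigl(q^m+\frac{2r}{1+r^2}P_1\Bigr)\ge c_m\cdot\frac9{10}\Bigl(1+\frac{20}{101}\cdot0.63\Bigr)>1.01\,c_m.\qquad •$$

Some questions remain open. We do not know whether (1) holds for $m\le18$, although Theorem 2.1 determines the risk within a factor $m/(m-1)$ for $m\ge2$. The leading constant for linear hypotheses lies between $1.01/e$ and 1. The best coefficient of $N$ in Corollary 3.2 lies between $1/\sqrt e$ and 1. Finally, our argument is specific to the quadratic loss.

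## A Implementation in Polynomial Time

Algorithm $B^*$ visits all subsets of the sample. Following random chains of subsets instead preserves the leading constant.

**Theorem A.1** *For $m\ge2$, there is a randomized batch algorithm for $LIN(M,W,n)$ which uses polynomially many (in $m$ and $n$) arithmetic operations and square roots per prediction, and whose risk is at most*

$$\Bigl(\frac m{m-1}\,c_m+\frac4{m^2}\Bigr)(WM)^2.$$

**Proof** Let $M=1$. Choose a uniformly random order of $J$, and start with $\hat f_0=0$. If $I$ is the set of the first $t$ indices and $i$ is the next one, put

$$\hat g_t=\tau_I\hat f_t+(1-\tau_I)B_I,\qquad \pi(x)=\frac{(t+1)\bigl(1-\kappa_I(x,x_i)\bigr)}{t+1-K_{I+i}(x)},$$

$$\hat f_{t+1}(x)=\pi(x)\Bigl[\hat g_t(x)+k_I(x,x_i)\bigl(y_i-\hat g_t(x_i)\bigr)\Bigr].$$

Only the values at $x,x_1,\dots,x_m$ are needed, so one run takes polynomial time.

Given the set $H$ of the first $t+1$ indices, the last of them is uniform in $H$, and the others are in uniformly random order. By induction, the conditional mean of $\hat f_{t+1}$ given $H$ and the sample is $f_H$. In particular, $\hat f_m$ is an unbiased estimate of $f_J$.

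To bound its variance, fix the order and let $\Delta_t=(E(y-\hat f_t(x))^2)^{1/2}$. Since $\hat f_1(x)=k_\emptyset(x,x_i)\,y_i$, we have $\Delta_1\le2W$. For $t\ge1$, Lemma 2.2 gives

$$0\le\pi\le\frac{t+1}t\sqrt{1-\kappa_I}\le2.$$

Write $y-\hat f_{t+1}(x)=\pi\tilde d+(1-\pi)y$, where $\tilde d$ is the error of the expression in square brackets. Lemma 2.3 with $s=0$ shows that

$$E\bigl[(1-\kappa_I)\tilde d^{\,2}\bigr]\le E\bigl(y-\hat g_t(x)\bigr)^2\le(\Delta_t+W)^2,$$

because $0\le\tau_I\le1$ and $|\epsilon_I|\le W$. Hence $\Delta_{t+1}\le\frac{t+1}t(\Delta_t+W)+W$. This implies $\Delta_{t+1}/(t+1)\le\Delta_t/t+2W$, and therefore $\Delta_m\le2m^2W$.

The algorithm outputs the average of $m^6$ independent runs. By unbiasedness, its risk exceeds that of $f_J$ by at most $\Delta_m^2/m^6\le4W^2/m^2$. The bound for $f_J$ in Theorem 2.1 completes the proof. •
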